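# Inertial subgradient extragradient algorithms with optimal deterministic complexity for Hölder continuous monotone variational inequalities and fixed point problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Thong and Hieu proved weak convergence of inertial subgradient extragradient algorithms to a common solution of a monotone Lipschitz variational inequality and a fixed point problem for a quasi-nonexpansive mapping $T$ with $I-T$ demiclosed at zero. We keep their assumptions on $T$ and the existence of a common solution, drop the Lipschitz condition, and determine the cost of the problem for Hölder continuous operators. We give two algorithms that converge strongly whenever the operator $A$ is continuous, bounded on bounded sets and monotone on the feasible set. Suppose that $A$ is also $\nu$-Hölder with constant $L$, and let $R$ bound the initial distance to the solution set. Without knowing $\nu$, $L$ or $R$, the first algorithm reduces the residual of the variational inequality to $\varepsilon$ and the fixed point residual to $\delta\le R$ with $O\big(R^2(L/(\varepsilon\delta))^{2/(1+\nu)}+R^2/\delta^2\big)$ evaluations of $A$, $T$ and the projection. In infinite dimensions, no deterministic method that uses these three mappings as black boxes can improve this by more than a factor depending on $\nu$. The second algorithm reduces the residual of the variational inequality to $o(N^{-(1+\nu)/2})$ in $N$ evaluations. The bounds extend to moduli of continuity of power type.

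**Keywords** Subgradient extragradient method · Inertial method · Variational inequality problem · Fixed point problem · Hölder continuity · Oracle complexity

**Mathematics Subject Classification (2020)** 47H05 · 47H09 · 47J20 · 47J25 · 90C60

## 1 Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, with metric projection $P_C$ and normal cone $N_C$. Given $A:H\to H$, the variational inequality problem asks for $x^*\in C$ with

$$\langle Ax^*,x-x^*\rangle\ge0\quad\forall x\in C. \tag{1}$$

Its solution set is written $VI(C,A)$. For monotone Lipschitz operators, (1) can be solved by the extragradient method of Korpelevich [14], which projects twice onto $C$ in each step. In the subgradient extragradient method of Censor, Gibali and Reich [7], the second projection is onto a half-space.

Further constraints are often given as the fixed point set $Fix(T)$ of a mapping $T:H\to H$. One then seeks a point of

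$$\Omega:=Fix(T)\cap VI(C,A).$$

For nonexpansive $T$, see [7, 16]. Using the inertial extrapolation of Alvarez and Attouch [2], Thong and Hieu [26] introduced the scheme

$$\begin{cases}w_n=x_n+\alpha_n(x_n-x_{n-1}),\qquad y_n=P_C(w_n-\tau_nAw_n),\\ T_n=\{x:\langle w_n-\tau_nAw_n-y_n,x-y_n\rangle\le0\},\\ x_{n+1}=(1-\beta_n)w_n+\beta_nTP_{T_n}(w_n-\tau_nAy_n),\end{cases} \tag{2}$$

where $\tau_n$ comes from an Armijo-type search. Their main result [26, Theorem 3.1] assumes that $A$ is monotone and Lipschitz on $H$, that $T$ is quasi-nonexpansive with $I-T$ demiclosed at zero, and that $\Omega\ne\emptyset$. It states that $\{x_n\}$ converges weakly to a point of $\Omega$ if $\{\alpha_n\}\subset[0,\frac14]$ is nondecreasing and $0<\beta\le\beta_n\le\frac12$. No rate is given.

For problem (1), convergence without a Lipschitz condition has been studied extensively. For instance, uniform continuity assumptions give weak convergence in [10], and strong convergence for a class of pseudomonotone operators in [5]. Much less is known about the amount of work needed. We measure accuracy by the tangent residual

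$$r(y):=\operatorname{dist}\big(0,Ay+N_C(y)\big),\qquad r(y):=+\infty\ \text{ for }y\notin C,$$

and call $y$ an *$(\varepsilon,\delta)$-solution* if $r(y)\le\varepsilon$ and $\|y-Ty\|\le\delta$.

The closest quantitative results concern $T=I$. For monotone Lipschitz $A$, anchored methods give $r=O(1/N)$ after $N$ evaluations, which is optimal [6, 27]; see also [11]. The rate $o(1/N)$ is obtained in [23, 28], and it is combined with strong convergence for fixed point residuals in [29]. The complexity for $(L_0,L_1)$-Lipschitz operators is studied in [22]. Now suppose only that

$$\|Ax-Ay\|\le L\|x-y\|^\nu\quad\forall x,y\in H,\qquad 0<\nu\le1. \tag{3}$$

The residual complexity that Dang and Lan [9] proved for the extragradient method is then $O(\varepsilon^{-2/\nu})$. Mirror-prox methods [17, 25] need $O(\varepsilon^{-2/(1+\nu)})$ evaluations, but they control only the Minty gap of an averaged point, which is a weaker criterion.

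This paper treats the common solution problem without the Lipschitz condition. We keep the assumptions of [26] on $T$ and $\Omega$, and require $A$ to be monotone only on $C$.

1. We give two algorithms that converge strongly to $P_\Omega x_0$ if $A$ is continuous and bounded on bounded sets. The inertial parameters may form any bounded sequence.
2. Under (3), if $\operatorname{dist}(x_0,\Omega)\le R$ and $\delta\le R$, the first algorithm finds an $(\varepsilon,\delta)$-solution with
$$O\Big(R^2\Big(\frac{L}{\varepsilon\delta}\Big)^{2/(1+\nu)}+\frac{R^2}{\delta^2}\Big) \tag{4}$$
evaluations of $A$ and $P_C$, and $O(R^2/\delta^2)$ evaluations of $T$. It does not use $\nu$, $L$ or $R$, and there is no logarithmic factor.
3. Under (3), the second algorithm has $r=o(N^{-(1+\nu)/2})$ after $N$ evaluations.
4. In infinite dimensions, (4) is optimal among deterministic black-box methods, up to a factor depending on $\nu$.

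For $\delta=\varepsilon$, the optimal order is therefore $\varepsilon^{-4/(1+\nu)}$. For problem (1) alone, we show that it is $\varepsilon^{-2/(1+\nu)}$. Both exponents are smaller than $2/\nu$ when $\nu<1$, and both stay bounded as $\nu\to0$. The upper and lower bounds for non-Lipschitz operators are our main contribution. To our knowledge, they are new even for $T=I$. We prove them for a class of moduli that also covers sums of Lipschitz and Hölder operators, and log-Lipschitz operators.

Several known ideas enter the construction. The additive tolerance in the line search comes from universal methods [19, 25]. Procedure 2 is a form of the recursive regularization of Allen-Zhu [1], developed further in [8, 15]. The outer step is Haugazeau's projection [3, 13], which was combined with inexact resolvents in [24] and with inertia in [12]. The lower bounds use Nemirovsky's resisting oracle [18] and a shift operator similar to that of [20]. We add a feasible set on which the shift is bounded and whose projection reveals no new direction.

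Section 2 collects the tools. Section 3 presents and analyzes the algorithms. Section 4 gives the examples that prove optimality.

## 2 Preliminaries

We write $\to$ for strong and $\rightharpoonup$ for weak convergence.

**Lemma 2.1** ([4]) *Let $D\subset H$ be nonempty, closed and convex. Then $P_D$ is nonexpansive, and $y=P_Dx$ if and only if $x-y\in N_D(y)$. Moreover,*
$$\|P_Dx-v\|^2\le\|x-v\|^2-\|x-P_Dx\|^2\quad\forall x\in H,\ v\in D.$$

**Definition 2.1** The operator $A$ is *monotone on $C$* if $\langle Ax-Ay,x-y\rangle\ge0$ for $x,y\in C$. The mapping $T$ is *quasi-nonexpansive* if $Fix(T)\neq\emptyset$ and $\|Tx-q\|\le\|x-q\|$ for $x\in H$, $q\in Fix(T)$. The mapping $I-T$ is *demiclosed at zero* if $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$ imply $Tx=x$.

The fixed point set of a quasi-nonexpansive mapping is closed and convex. If $T$ is nonexpansive, then $I-T$ is demiclosed at zero [4].

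**Lemma 2.2** ([21, Theorem 3], [4, Chapters 20 and 23]) *Let $A$ be continuous and monotone on $C$. Then $G:=A+N_C$ is maximal monotone, and $VI(C,A)=G^{-1}(0)$ is closed and convex. For $s>0$, the resolvent $J_s:=(I+sG)^{-1}$ is single-valued and defined on $H$. Furthermore:*

(i) *$J_s$ and $I-J_s$ are nonexpansive;*

(ii) *$z=J_sc\iff(c-z)/s\in Gz\iff z=P_C(c-sAz)$;*

(iii) *if $g_n\in Gy_n$, $y_n\rightharpoonup y$ and $g_n\to0$, then $y\in VI(C,A)$.*

The definition of the normal cone gives

$$\langle Ay,y-v\rangle\le r(y)\|y-v\|\quad\forall y,v\in C. \tag{5}$$

**Definition 2.2** Let $0<\nu\le1$. A *modulus of power type $\nu$* is a function $\omega:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$ and satisfies

$$\theta\,\omega(t)\le\omega(\theta t)\le\theta^\nu\omega(t)\quad\forall t>0,\ \theta\in(0,1]. \tag{6}$$

Examples are $Lt^\nu$ and $L_1t+L_2t^\nu$, which have type $\nu$, and $Lt\ln(e^2+1/t)$, which has type $\frac12$.

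By (6), $\omega$ is continuous and strictly increasing. Hence $t\mapsto t\omega(t)$ is an increasing bijection of $[0,\infty)$. We denote its inverse by $\ell$, so that

$$\ell(t)\,\omega(\ell(t))=t.$$

For $\omega(t)=Lt^\nu$ we have $\ell(t)=(t/L)^{1/(1+\nu)}$.

**Lemma 2.3** *For $h\ge0$, $t>0$ and $\theta\in(0,1]$,*

$$\omega(t)\min\{1,h/t\}\le\omega(h)\le\omega(t)\max\{1,h/t\}, \tag{7}$$

$$\theta^{1/(1+\nu)}\ell(t)\le\ell(\theta t)\le\theta^{1/2}\ell(t). \tag{8}$$

*Proof* Inequality (7) holds because $\omega$ is increasing and $\omega(t)/t$ is nonincreasing. With $\varphi(t)=t\omega(t)$, (6) gives
$$\varphi\big(\theta^{1/(1+\nu)}\ell(t)\big)\le\theta t\le\varphi\big(\theta^{1/2}\ell(t)\big).$$
Applying $\ell$ yields (8). □

## 3 Main results

The following conditions are in force throughout this section.

- **(A1)** $A:H\to H$ is continuous, bounded on bounded sets and monotone on $C$.
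- **(A2)** $T:H\to H$ is quasi-nonexpansive and $I-T$ is demiclosed at zero.
- **(A3)** $\Omega\ne\emptyset$.

For the complexity estimates we add one more condition.

- **(A4)** $\|Ax-Ay\|\le\omega(\|x-y\|)$ for all $x,y\in H$, where $\omega$ is a modulus of power type $\nu$.

The hypotheses of [26] imply (A1)–(A4) with $\omega(t)=Lt$. Our algorithms never use $\omega$ or $\nu$.

The *cost* of a computation is the number of evaluations of $A$ plus the number of projections onto $C$. Evaluations of $T$ are counted separately. The letter $K$ denotes constants that depend only on $\nu$ and may change from line to line. Under (A4) we put

$$m(\varepsilon,\delta):=\frac{\delta}{\ell(\varepsilon\delta)}.$$

We start with a subgradient extragradient procedure that approximates $J_sc$ in norm.

---

**Procedure 1** $\mathrm{SEG}(c,s,u_0,\eta)$

**Initialization:** Given $c,u_0\in H$ and $s,\eta>0$, let $Fu:=sAu+u-c$. Set $\tau=\frac14$, $\pi_0=1$ and $i=0$.

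**Step 1.** Compute $\bar u_i=P_C(u_i-\tau Fu_i)$. Halve $\tau$ and recompute $\bar u_i$ as long as the following test fails:
$$\tau^2\|Fu_i-F\bar u_i\|^2\le\tfrac12\|u_i-\bar u_i\|^2+\tau\eta^2. \tag{9}$$

**Step 2.** With $\Pi_i=\{x:\langle u_i-\tau Fu_i-\bar u_i,x-\bar u_i\rangle\le0\}$, compute
$$u_{i+1}=P_{\Pi_i}(u_i-\tau F\bar u_i),\qquad\pi_{i+1}=(1-\tau)\pi_i.$$

**Step 3.** Set $i:=i+1$. If $\pi_i\le\frac14$ and $\pi_i\|u_i-u_0\|^2\le\eta^2$, return $u_i$. Otherwise go to Step 1, keeping the current $\tau$.

---

**Lemma 3.1** *Procedure 1 terminates, and its output $v$ satisfies $\|v-J_sc\|\le4\eta$. Under (A4), its cost is at most*

$$K\Big(1+\frac{\eta^2}{\ell(\eta^2/(4s))^2}\Big)\ln\Big(2+\frac{\|u_0-J_sc\|}{\eta}\Big). \tag{10}$$

*Proof* Put $z=J_sc$ and $D=\|u_0-z\|$. By Lemma 2.2(ii), $z\in VI(C,F)$. Consider an accepted step and write $u,\bar u,u^+$ for $u_i,\bar u_i,u_{i+1}$. Since $z\in C\subset\Pi_i$, Lemma 2.1 gives

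$$\begin{aligned}\|u^+-z\|^2&\le\|u-z\|^2-\|u-u^+\|^2+2\tau\langle F\bar u,z-u^+\rangle\\&=\|u-z\|^2-\|u-\bar u\|^2-\|u^+-\bar u\|^2\\&\quad+2\langle u-\tau F\bar u-\bar u,u^+-\bar u\rangle-2\tau\langle F\bar u,\bar u-z\rangle.\end{aligned}$$

As $u^+\in\Pi_i$,

$$2\langle u-\tau F\bar u-\bar u,u^+-\bar u\rangle\le2\tau\langle Fu-F\bar u,u^+-\bar u\rangle\le\tau^2\|Fu-F\bar u\|^2+\|u^+-\bar u\|^2.$$

Monotonicity on $C$ gives
$$\langle F\bar u,\bar u-z\rangle\ge\langle Fz,\bar u-z\rangle+\|\bar u-z\|^2\ge\|\bar u-z\|^2.$$
Using (9) and $\tau\le\frac14$, we obtain

$$\begin{aligned}\|u^+-z\|^2&\le\|u-z\|^2-\tfrac12\|u-\bar u\|^2-2\tau\|\bar u-z\|^2+\tau\eta^2\\&\le(1-\tau)\|u-z\|^2+\tau\eta^2.\end{aligned}$$

By induction,

$$\|u_i-z\|^2\le\pi_iD^2+(1-\pi_i)\eta^2. \tag{11}$$

If the stopping test holds, then (11) yields
$$\|u_i-z\|\le\sqrt{\pi_i}\big(\|u_0-u_i\|+\|u_i-z\|\big)+\eta\le2\eta+\tfrac12\|u_i-z\|,$$
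which is the asserted accuracy.

By (11), $\|u_i-u_0\|\le2(D+\eta)$. So the stopping test holds once $\pi_i\le(2+2D/\eta)^{-2}$. If $\tau$ never falls below some $\underline\tau>0$, there are therefore at most $\lceil2\underline\tau^{-1}\ln(2+2D/\eta)\rceil$ accepted steps and at most $\log_2(1/\underline\tau)$ halvings.

Such a $\underline\tau$ exists under (A1). By (11), the $u_i$ lie in a fixed ball. Hence the vectors $Fu_i$, all trial points $\bar u_i$ and their images under $F$ are uniformly bounded. If $M>0$ bounds $\|Fu_i-F\bar u_i\|$, then (9) holds whenever $\tau\le\eta^2/M^2$. This proves termination.

Now assume (A4). Put $t=\sqrt\tau\,\eta$ and $h=\|u-\bar u\|$, and suppose that $t\le\ell(\eta^2/(4s))$. By (7),

$$\tau s\,\omega(h)\le\frac{s\,t\,\omega(t)}{\eta^2}\max\{t,h\}\le\tfrac14\max\{t,h\}.$$

Thus $\tau\|Fu-F\bar u\|\le\tau s\omega(h)+\tau h\le\frac12\max\{t,h\}$, and (9) holds. We may therefore take
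$$\underline\tau=\min\Big\{\frac14,\ \frac{\ell(\eta^2/(4s))^2}{2\eta^2}\Big\},$$
which gives (10). □

If $A$ is not Lipschitz, a point must be very close to $J_sc$ before its residual is controlled, and one call of Procedure 1 with that accuracy would be too expensive. The next procedure instead halves the resolvent parameter repeatedly. It moves the center at the same time, so that the resolvent point barely changes.

---

**Procedure 2** $\mathrm{RES}(w,\varepsilon,\delta)$

**Initialization:** Given $w\in H$ and $\varepsilon,\delta>0$, set $s=\delta/\varepsilon$, $c_0=v_{-1}=w$ and $j=0$.

**Step 1.** Compute $v_j=\mathrm{SEG}(c_j,s_j,v_{j-1},\eta_j)$, where
$$s_j=2^{-j}s,\qquad\eta_j=\frac{2^{-j}\delta}{120(j+1)^2}.$$

**Step 2.** Compute
$$\hat y_j=P_C(c_j-s_jAv_j),\qquad\hat g_j=\frac{c_j-\hat y_j}{s_j}+A\hat y_j-Av_j.$$

**Step 3.** If $\|\hat y_j+s\hat g_j-w\|\le\delta/6$, return $(\hat y_j,\hat g_j)$. Otherwise set $c_{j+1}=\frac12(c_j+v_j)$ and $j:=j+1$, and go to Step 1.

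---

**Lemma 3.2** *Procedure 2 terminates. Its output $(y,g)$ satisfies $g\in Gy$ and $\|y+sg-w\|\le\delta/6$, where $s=\delta/\varepsilon$. Under (A4), its cost is at most*

$$K\big(1+m(\varepsilon,\delta)^2\big)\ln\Big(2+\frac{\|w-J_sw\|}{\delta}\Big). \tag{12}$$

*Proof* Lemma 2.1 shows that $\hat g_j\in G\hat y_j$. Put
$$z_j=J_{s_j}c_j,\qquad q_j=(c_j-z_j)/s_j\in Gz_j.$$
The point $c'=\frac12(c_j+z_j)$ equals $z_j+s_{j+1}q_j$, so $J_{s_{j+1}}c'=z_j$. By Lemma 3.1, $\|c_{j+1}-c'\|\le2\eta_j$. Lemma 2.2(i) now gives

$$\|z_{j+1}-z_j\|\le2\eta_j,\qquad s_{j+1}\|q_{j+1}-q_j\|\le2\eta_j. \tag{13}$$

Since $z_0+sq_0=w$, it follows that

$$\|z_j+sq_j-w\|\le\sum_{i\ge0}2\eta_i(1+2^{i+1})\le\frac{\delta}{20}\sum_{i\ge0}\frac1{(i+1)^2}\le\frac\delta{12}. \tag{14}$$

From $z_j=P_C(c_j-s_jAz_j)$ we get

$$\|\hat y_j-z_j\|\le s_j\|Av_j-Az_j\|,\qquad\|\hat g_j-q_j\|\le\|Av_j-Az_j\|+\|A\hat y_j-Av_j\|. \tag{15}$$

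By (14), (15) and $s_j\le s$, the test in Step 3 is passed whenever

$$2\|Av_j-Az_j\|+\|A\hat y_j-Av_j\|\le\varepsilon/12. \tag{16}$$

Suppose that the procedure never stops. By (13), $\{z_j\}$ converges strongly. The sequence $\{v_j\}$ has the same limit, and by (15) and continuity so does $\{\hat y_j\}$. The left side of (16) then tends to zero, a contradiction.

Now assume (A4), and write $\lambda=\ell(\varepsilon\delta)$ and $m=\delta/\lambda$. Then $\omega(\lambda)=\varepsilon m$.

We first bound the number of levels $j$. Suppose that $\omega(2^{-j}\delta)\le\varepsilon/36$. Since $\|v_j-z_j\|\le2^{-j}\delta/30$, we have $\|Av_j-Az_j\|\le\varepsilon/36$. By (15), $\|\hat y_j-z_j\|\le2^{-j}\delta/36$. Hence $\|\hat y_j-v_j\|\le2^{-j}\delta$ and $\|A\hat y_j-Av_j\|\le\varepsilon/36$, so (16) holds. By (6) and (7),

$$\omega(2^{-j}\delta)\le2^{-j\nu}\omega(\delta)\le2^{-j\nu}\varepsilon m\max\{1,m\}\le2^{-j\nu}\varepsilon(1+m^2).$$

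The number of levels is thus at most

$$2+\nu^{-1}\log_2\big(36(1+m^2)\big)\le K(1+m^2). \tag{17}$$

Next we bound the cost of each level. We have $\eta_j^2/(4s_j)=\theta_j\varepsilon\delta$, where
$$\theta_j=\frac{2^{-j}}{240^2(j+1)^4}\le1.$$
By (8),

$$\frac{\eta_j^2}{\ell(\eta_j^2/(4s_j))^2}\le m^2\,4^{-j}\theta_j^{-2/(1+\nu)}\le Km^2(j+1)^8\,4^{-j\nu/(1+\nu)}. \tag{18}$$

Because $\nu>0$, the sum of the right side over all $j\ge0$ is at most $Km^2$.

For $j\ge1$, (13) gives $\|v_{j-1}-z_j\|\le6\eta_{j-1}\le48\eta_j$, so the logarithm in (10) is at most $\ln50$. For $j=0$, it equals $\ln(2+120\|w-J_sw\|/\delta)$. Step 2 costs three further evaluations per level. Summing (10) over the levels with the help of (17) and (18) proves (12). □

We can now state the first algorithm. The projection in its Step 2 is onto an intersection of two half-spaces and has a closed form [4, Chapter 29].

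---

**Algorithm 1**

**Initialization:** Choose $x_0\in H$, $\varepsilon_1,\delta_1>0$, $\mu\in(0,1)$, and real numbers $\alpha_n$ with $\alpha:=\sup_n|\alpha_n|<\infty$. Set $x_1=x_0$.

**Iterative Steps:** For $n=1,2,\dots$:

**Step 1.** Set $w_n=x_n+\alpha_n(x_n-x_{n-1})$ and compute
$$(y_n,g_n)=\mathrm{RES}(w_n,\varepsilon_n,\delta_n),\qquad a_n=\frac{\delta_n}{\varepsilon_n}g_n,\qquad d_n=y_n-Ty_n.$$

**Step 2.** Compute $x_{n+1}=P_{C_n\cap Q_n}x_0$, where
$$\begin{aligned}C_n&=\{x:\langle a_n+d_n,x-y_n\rangle+\tfrac12\|d_n\|^2\le0\},\\ Q_n&=\{x:\langle x_0-x_n,x-x_n\rangle\le0\}.\end{aligned}$$

**Step 3.** If $\|g_n\|\le\varepsilon_n$ and $\|d_n\|\le\delta_n$, call the iteration *successful*, report $y_n$, and set $(\varepsilon_{n+1},\delta_{n+1})=(\mu\varepsilon_n,\delta_n/2)$. Otherwise set $(\varepsilon_{n+1},\delta_{n+1})=(\varepsilon_n,\delta_n)$.

---

Every reported point $y_n$ is an $(\varepsilon_n,\delta_n)$-solution, and every iteration evaluates $T$ once. In what follows,

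$$p:=P_\Omega x_0,\qquad R_0:=\|x_0-p\|,\qquad h_n:=\|x_{n+1}-w_n\|.$$

The next two lemmas do not depend on how the tolerances are updated.

**Lemma 3.3** *Steps 1 and 2 are well defined, and the following statements hold.*

(i) *$\{\|x_n-x_0\|\}$ is nondecreasing, and $\|x_n-p\|^2\le R_0^2-\|x_n-x_0\|^2$.*

(ii) *$\sum_n\|x_{n+1}-x_n\|^2\le R_0^2$ and $\sum_nh_n^2\le(1+\alpha)^2R_0^2$.*

(iii) *$\|a_n\|\le h_n+\delta_n/6$ and $\|d_n\|\le3h_n+\delta_n/2$. In particular, $\delta_n<6h_n$ if iteration $n$ is unsuccessful.*

(iv) *Under (A4), the cost $W_n$ of iteration $n$ satisfies*
$$W_n\le K\big(1+m(\varepsilon_n,\delta_n)^2\big)\ln(2+h_n/\delta_n).$$

*Proof* Let $q\in\Omega$. Monotonicity of $G$ gives $\langle a_n,q-y_n\rangle\le0$. Expanding $\|y_n-d_n-q\|^2\le\|y_n-q\|^2$ gives $\langle d_n,q-y_n\rangle+\frac12\|d_n\|^2\le0$. Hence $\Omega\subset C_n$.

We have $Q_1=H$. If $\Omega\subset Q_n$, then $x_{n+1}$ is defined, and $\Omega\subset C_n\cap Q_n\subset Q_{n+1}$ by Lemma 2.1. So all iterates are defined. Every $x\in Q_n$ satisfies
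$$\|x-x_n\|^2\le\|x-x_0\|^2-\|x_n-x_0\|^2.$$
Taking $x=p$ and $x=x_{n+1}$ proves (i) and the first part of (ii). The second part follows from $h_n\le\|x_{n+1}-x_n\|+\alpha\|x_n-x_{n-1}\|$ and the triangle inequality for square summable sequences.

For (iii), omit the index $n$ and put $b=a+d$ and $e=y+a-w$. By Lemma 3.2, $\|e\|\le\delta/6$. Since $x_{n+1}\in C_n$,

$$\begin{aligned}\|b\|h\ge\langle b,w-x_{n+1}\rangle&\ge\langle b,w-y\rangle+\tfrac12\|d\|^2\\&=\langle b,a-e\rangle+\tfrac12\|b-a\|^2\\&=\tfrac12\|a\|^2+\tfrac12\|b\|^2-\langle b,e\rangle.\end{aligned}$$

With $t=h+\delta/6$, this gives $\|a\|^2+(\|b\|-t)^2\le t^2$. Therefore $\|a\|\le t$, $\|b\|\le2t$ and $\|d\|\le3t$. In an unsuccessful iteration, $\max\{\|a\|,\|d\|\}>\delta$, so $3h+\delta/2>\delta$.

For (iv), let $s=\delta/\varepsilon$. Since $g\in Gy$, we have $(I-J_s)(w+e)=a$. By Lemma 2.2(i),
$$\|w-J_sw\|\le\|a\|+\|e\|\le h+\delta/3.$$
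It remains to apply (12). □

**Lemma 3.4** *If infinitely many iterations are successful and $\varepsilon_n,\delta_n\to0$, then $x_n\to p$ and $y_n\to p$.*

*Proof* By Lemma 3.3, $\{x_n\}$ is bounded, and $x_n-w_n$, $a_n$ and $d_n$ tend to zero. Since $\|y_n+a_n-w_n\|\le\delta_n/6$, also $x_n-y_n\to0$.

Choose a subsequence of successful iterations along which $x_n\rightharpoonup q$. Along it, $y_n\rightharpoonup q$ and $g_n\to0$. Lemma 2.2(iii) and (A2) show that $q\in\Omega$. Hence
$$R_0\le\|q-x_0\|\le\lim_n\|x_n-x_0\|.$$
Lemma 3.3(i) gives $x_n\to p$, and so $y_n\to p$. □

**Theorem 3.1** *Assume (A1)–(A3). Then Algorithm 1 has infinitely many successful iterations, and $\{x_n\}$ and $\{y_n\}$ converge strongly to $P_\Omega x_0$. With $\bar R^2:=(1+\alpha)^2R_0^2+\delta_1^2$, the first $n$ iterations use at most $36\bar R^2/\delta_n^2$ evaluations of $T$. If (A4) also holds, their total cost is at most*

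$$K\bar R^2\Big(\frac1{\ell(\varepsilon_n\delta_n)^2}+\frac1{\delta_n^2}\Big), \tag{19}$$

*where $K$ depends only on $\nu$.*

*Proof* The successful iterations contribute at most $\frac43\delta_1^2$ to $\sum_i\delta_i^2$. By Lemma 3.3(iii), the others contribute at most $36\sum_ih_i^2$. Lemma 3.3(ii) therefore gives

$$\sum_{i\ge1}\delta_i^2\le36\bar R^2. \tag{20}$$

Thus $\delta_n\to0$. This forces infinitely many successful iterations, so $\varepsilon_n\to0$ and Lemma 3.4 applies. As $\{\delta_i\}$ is nonincreasing, (20) also gives $n\delta_n^2\le36\bar R^2$.

Under (A4), Lemma 3.3(iv) and the inequality $\ln(2+t)\le1+t^2$ yield

$$W_i\le K\Big(\frac1{\ell(\varepsilon_i\delta_i)^2}+\frac1{\delta_i^2}\Big)(\delta_i^2+h_i^2).$$

The first bracket is nondecreasing in $i$. Summing over $i\le n$ and using (20) and Lemma 3.3(ii) proves (19). □

**Corollary 3.1** *Assume (A1)–(A4). Let $R\ge R_0$, $\varepsilon>0$ and $0<\delta\le R$. Run Algorithm 1 with $\alpha\le1$, $\varepsilon_1=\varepsilon$ and $\delta_1=\delta$. The first reported point is an $(\varepsilon,\delta)$-solution. It is found with at most $180R^2/\delta^2$ evaluations of $T$ and at cost at most*

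$$KR^2\Big(\frac1{\ell(\varepsilon\delta)^2}+\frac1{\delta^2}\Big). \tag{21}$$

*In particular, the choice $\delta=R$ gives $r(y)\le\varepsilon$ at cost at most $K\big(1+R^2/\ell(\varepsilon R)^2\big)$.*

*Proof* Apply Theorem 3.1 at the first successful iteration, noting that $\bar R^2\le5R^2$. □

Under (3), the bound (21) is (4), and the last bound is $K\big(1+(LR^\nu/\varepsilon)^{2/(1+\nu)}\big)$.

Our second algorithm gives priority to the variational inequality. It lets the fixed point tolerance follow the observed progress.

---

**Algorithm 2**

**Initialization, Steps 1 and 2:** As in Algorithm 1, without the parameter $\mu$.

**Step 3.** If $\|g_n\|\le\varepsilon_n$ and $\|d_n\|\le\delta_n$, call the iteration successful, report $y_n$, and set $(\varepsilon_{n+1},\delta_{n+1})=(\varepsilon_n/2,\delta_n/2)$. Otherwise set $(\varepsilon_{n+1},\delta_{n+1})=(\varepsilon_n,2\delta_n)$.

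---

**Theorem 3.2** *Assume (A1)–(A3). Then Algorithm 2 has infinitely many successful iterations, and $\{x_n\}$ and $\{y_n\}$ converge strongly to $P_\Omega x_0$. If (A4) also holds and $y^{(N)}$ is the last point reported within total cost $N$, then*

$$r\big(y^{(N)}\big)=o\big(N^{-1/2}\,\omega(N^{-1/2})\big)\quad\text{as }N\to\infty.$$

*In particular, $r(y^{(N)})=o(N^{-(1+\nu)/2})$ under (3).*

*Proof* An unsuccessful iteration has $\delta_n<6h_n$ and doubles $\delta_n$. Since $\{h_n\}$ is bounded, infinitely many iterations are successful, and $\varepsilon_n\to0$. Moreover,
$$\delta_{n+1}\le\max\{\delta_n/2,\,12h_n\}$$
and $h_n\to0$, so $\delta_n\to0$. Lemma 3.4 gives strong convergence.

Assume (A4). Let stage $k$ consist of the iterations with $\varepsilon_n=\bar\varepsilon_k:=2^{1-k}\varepsilon_1$. Let $M_k$ be the largest of the numbers $\delta_n$ and $h_n$ in this stage. Then $M_k\to0$, and we consider $k$ so large that $M_k\le1$. Put
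$$\kappa=\frac{2\nu}{1+\nu},\qquad\Lambda_k=\ell(\bar\varepsilon_k)^{-2}.$$
For $n$ in stage $k$, (8) gives $m(\bar\varepsilon_k,\delta_n)^2\le\delta_n^\kappa\Lambda_k$. With $\theta_n=\delta_n/M_k\le1$, Lemma 3.3(iv) yields

$$W_n\le K\big(1+\theta_n^\kappa M_k^\kappa\Lambda_k\big)\ln(2+1/\theta_n).$$

Within a stage, $\theta_n$ doubles from one iteration to the next. So each interval $(2^{-i-1},2^{-i}]$ contains at most one $\theta_n$. Also $\theta_n\ge\delta_n\ge2^{1-k}\delta_1$, so only indices $i=O(k)$ occur. Since $\sum_i2^{-i\kappa}\ln(2+2^{i+1})<\infty$, stage $k$ costs at most

$$O(k^2)+KM_k^\kappa\Lambda_k.$$

By (8), $\Lambda_{k+1}\ge2\Lambda_k$. Hence the cost of stage $k$ is $o(\Lambda_k)$, and so is the total cost $N_k$ of the first $k$ stages.

Let $N_k\le N<N_{k+1}$ and put $\vartheta_N=\sqrt N\,\ell(\bar\varepsilon_{k+1})$. Then $\vartheta_N^2\le N_{k+1}/\Lambda_{k+1}\to0$. Once $\vartheta_N\le1$, the definition of $\ell$ gives

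$$r\big(y^{(N)}\big)\le2\bar\varepsilon_{k+1}=2\vartheta_NN^{-1/2}\omega(\vartheta_NN^{-1/2})\le2\vartheta_NN^{-1/2}\omega(N^{-1/2}).$$

This proves the theorem. □

*Remark 3.1* Both theorems apply to every problem covered by [26, Theorems 3.1 and 3.2]. They weaken the assumptions on $A$, replace weak by strong convergence, identify the limit and bound the work, including all rejected line-search trials. The algorithms differ from (2) in having inner loops. Inertia is permitted, but it is not the cause of the rates: the bounds are best for $\alpha=0$.

## 4 Worst-case examples

In this section $H$ is infinite-dimensional, $x_0=0$, $R>0$, and $\omega$ is a modulus of power type $\nu$. Let $\mathcal P(\omega,R)$ be the class of problems $(C,A,T)$ that satisfy (A1)–(A4) and $\operatorname{dist}(0,\Omega)\le R$.

A *deterministic method* may know $\omega$, $R$ and the target accuracies. It learns about the problem only by evaluating $A$, $T$ and $P_C$ at points of $H$. Each query, and the final output, may be any function of the earlier answers. We require the total number of queries to be bounded on the class of problems considered, but this bound does not enter the estimates.

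Fix an orthonormal sequence $\{f_j\}_{j\ge1}$ whose closed span $E$ has an infinite-dimensional orthogonal complement. Let $S:E\to E$ be the linear isometry with $Sf_j=f_{j+1}$. Given an integer $N\ge0$, put

$$n=N+1,\qquad\rho=\frac R{\sqrt n},\qquad\gamma=\frac{\omega(\rho)}{8\rho}.$$

Let $e_1,\dots,e_n\in E^\perp$ be orthonormal vectors, to be chosen later. For $x\in H$ write $\xi_k=\langle x,e_k\rangle$ and $\zeta=P_Ex$, and define

$$Ux=\rho e_1+\sum_{k=1}^{n-1}\xi_ke_{k+1}+(\xi_n-\rho)f_1+S\zeta. \tag{22}$$

The mapping $U$ is affine and nonexpansive. It fixes $x^*=\rho(e_1+\dots+e_n)$, and $\|x^*\|=R$. Thus $B:=I-U$ is monotone and $2$-Lipschitz, with $Bx^*=0$.

*Example 1* Let

$$C=\Big\{\sum_{k=1}^n\xi_ke_k+\zeta:\ \rho\ge\xi_1\ge\dots\ge\xi_n\ge0,\ \zeta\in E,\ \|\zeta-S\zeta\|\le2\rho\Big\},$$

and let $A=\gamma BP_C$ and $T=I-P_E$. Then $A$ is monotone on $C$, $T$ is an orthogonal projection, and $x^*\in\Omega$. With $\xi_0:=\rho$, we have

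$$Bx=\sum_{k=1}^n(\xi_k-\xi_{k-1})e_k+(\rho-\xi_n)f_1+\zeta-S\zeta\quad\forall x\in C. \tag{23}$$

Since $\sum_k|\xi_k-\xi_{k-1}|\le\rho$, it follows that $\|Bx\|\le4\rho$ on $C$. For $x,x'\in H$ and $h=\|x-x'\|$, (7) therefore gives

$$\|Ax-Ax'\|\le\gamma\min\{2h,8\rho\}\le\omega(\rho)\min\{h/\rho,1\}\le\omega(h).$$

So this problem belongs to $\mathcal P(\omega,R)$.

*Example 2* Let $C=E^\perp$, $A=0$ and $T=U$. Again $x^*\in\Omega$, and the problem belongs to $\mathcal P(\omega,R)$.

*Example 3* Let $C$ be the intersection of $E^\perp$ with the feasible set of Example 1, and let $A=\gamma BP_C$ and $T=I$. The argument of Example 1 shows that this problem also belongs to $\mathcal P(\omega,R)$.

We call a query *critical* if it evaluates $A$ in Examples 1 and 3, or $T$ in Example 2.

**Lemma 4.1** *Fix one of the three examples. If a deterministic method makes at most $N$ critical queries for every choice of $e_1,\dots,e_n$, then these vectors can be chosen so that its output $y$ satisfies $\langle y,e_n\rangle=0$.*

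*Proof* Let $1\le i\le n$, and suppose that $x$ is orthogonal to $e_i,\dots,e_n$. We claim that $P_Cx$ is orthogonal to these vectors and is determined by $x,e_1,\dots,e_{i-1}$. This is clear in Example 2. In the other examples, replacing $\xi_i,\dots,\xi_n$ by zero maps $C$ into itself and does not increase the distance to $x$. Hence $P_Cx$ is the projection of $x$ onto $C\cap\{\xi_i=\dots=\xi_n=0\}$, a set that depends only on $e_1,\dots,e_{i-1}$.

By this claim and (22), the answer to a critical query at such an $x$ depends only on $x,e_1,\dots,e_i$. The answer to any other query depends only on $x,e_1,\dots,e_{i-1}$.

Now run the method. At its $i$th critical query, choose a unit vector $e_i\in E^\perp$ orthogonal to $e_1,\dots,e_{i-1}$ and to all query points so far, including the current one. Answer every query as described above.

At any moment, the missing vectors can be chosen orthogonal to all query points. This gives an instance of the example that agrees with all answers. The method must therefore stop within its query bounds, after at most $N=n-1$ critical queries. Finally, choose the missing vectors, which include $e_n$, orthogonal to the output as well. □

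**Theorem 4.1** *Let $H$ be infinite-dimensional and $\varepsilon,\delta>0$. Suppose that a deterministic method returns an $(\varepsilon,\delta)$-solution of every problem in $\mathcal P(\omega,R)$, using at most $N_A$ evaluations of $A$ and $N_T$ evaluations of $T$. Then:*

(i) *$N_T+1\ge R^2/\delta^2$;*

(ii) *if $\varepsilon\le\omega(\delta)$, then $N_A+1\ge120^{-2/\nu}R^2/\ell(\varepsilon\delta)^2$;*

(iii) *in all cases,*
$$N_A+N_T+2\ge120^{-2/\nu}R^2\Big(\frac1{\ell(\varepsilon\delta)^2}+\frac1{\delta^2}\Big).$$

*If the method is only required to return $y$ with $r(y)\le\varepsilon$ for the problems in $\mathcal P(\omega,R)$ with $T=I$, then*

$$N_A+1\ge\frac{R^2}{256\,\ell(\varepsilon R)^2}. \tag{24}$$

*Proof* In each case we choose $e_1,\dots,e_n$ by Lemma 4.1. The output $y$ then has $\xi_n=0$. It lies in $C$ because $r(y)<\infty$.

(i) Use Example 2 with $N=N_T$. Since $P_Ey=0$, (22) gives $\langle y-Ty,f_1\rangle=\rho$. Hence $\rho\le\delta$, which is the assertion.

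(ii) Use Example 1 with $N=N_A$. Here $\zeta=P_Ey=y-Ty$, so $\|\zeta\|\le\delta$. By (23), $P_EBy=\Phi(\zeta)$, where
$$\Phi(\zeta'):=\rho f_1+\zeta'-S\zeta'$$
is a monotone mapping on $E$. Put

$$t=\frac{2\delta}{\sqrt{\rho^2+4\delta^2}},\qquad\zeta^*=-\rho\sum_{j\ge1}t^jf_j.$$

Summing geometric series gives

$$\|\zeta^*\|^2=\frac{\rho^2t^2}{1-t^2}=4\delta^2,\qquad\|\zeta^*-S\zeta^*\|\le2\rho t,\qquad\Phi(\zeta^*)=-\frac{1-t}t\,\zeta^*.$$

Thus $v=y-\zeta+\zeta^*$ belongs to $C$, and $\|y-v\|\le3\delta$. By (5) and the monotonicity of $\Phi$,

$$\begin{aligned}3\varepsilon\delta\ge\gamma\langle\Phi(\zeta),\zeta-\zeta^*\rangle&\ge\gamma\langle\Phi(\zeta^*),\zeta-\zeta^*\rangle\\&\ge\gamma\,\frac{1-t}{2t}\|\zeta^*\|^2=\frac{\gamma\rho^2t}{2(1+t)}\ge\frac{\gamma\rho^2\delta}{4\delta+\rho}.\end{aligned}$$

Substituting the value of $\gamma$, we obtain

$$\rho\,\omega(\rho)\le24\varepsilon(4\delta+\rho). \tag{25}$$

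Let $\lambda=\ell(\varepsilon\delta)$ and $\sigma=\rho/\lambda$. The assumption $\varepsilon\le\omega(\delta)$ means that $\lambda\le\delta$. If $\sigma\ge1$, then (6) and (25) give

$$\sigma^{1+\nu}\varepsilon\delta\le\rho\,\omega(\rho)\le24\varepsilon(4\delta+\sigma\delta)\le120\,\sigma\varepsilon\delta.$$

So $\sigma\le120^{1/\nu}$ in every case. Since $N_A+1=R^2/\rho^2$, this proves (ii).

(iii) If $\varepsilon\le\omega(\delta)$, add (i) and (ii). Otherwise $\ell(\varepsilon\delta)>\delta$, and (i) suffices.

For (24), use Example 3 with $N=N_A$. We have $\|y-x^*\|\le R$. By (23),

$$\langle By,y-x^*\rangle=\sum_{k=1}^n(\xi_k-\xi_{k-1})(\xi_k-\rho)\ge\frac12\sum_{k=1}^n\big[(\xi_k-\rho)^2-(\xi_{k-1}-\rho)^2\big]=\frac{\rho^2}2.$$

Now (5) gives $\rho\,\omega(\rho)\le16\varepsilon R$. By (8), $\rho\le\ell(16\varepsilon R)\le16\,\ell(\varepsilon R)$, which is (24). □

*Remark 4.1* For $\delta\le R$, Theorem 4.1 matches the total number of evaluations in Corollary 3.1, up to constants depending on $\nu$. If also $\varepsilon\le\omega(\delta)$, the numbers of evaluations of $A$ and of $T$ are each optimal.

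The operators in Examples 1 and 3 are monotone on $C$, as (A1) requires, but we do not claim that they are monotone on $H$. For $\omega(t)=Lt$ they can be replaced by $\gamma B$ with the same proof. In that case the lower bounds hold within the class considered in [26].

## 5 Conclusions

We have given two strongly convergent inertial subgradient extragradient algorithms for the common solution problem of [26], for operators that are continuous, bounded on bounded sets and monotone on $C$. Suppose in addition that $A$ has a modulus $\omega$ of power type and that $H$ is infinite-dimensional. Then, for $\delta\le R$, the deterministic black-box complexity of finding an $(\varepsilon,\delta)$-solution has order $R^2(\lambda^{-2}+\delta^{-2})$, where $\lambda\,\omega(\lambda)=\varepsilon\delta$. Algorithm 1 attains this order without knowing $\omega$.

The constants have not been optimized, and we make no claim about numerical performance. Our lower bounds do not cover randomized methods or, for non-Lipschitz moduli, the smaller class of operators that are monotone on all of $H$.
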